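# CLEX: How Bad Can a Balanced Wiring Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CLEX network joins $k$ copies of a smaller network on each of $L$ levels, and its recursive routing takes $2^L-1$ hops. The recursion works for every *balanced* wiring, i.e., whenever the links of each level are spread evenly over the nodes and over the pairs of copies. We ask how much of its exponential cost is unavoidable. For bidirectional links, we prove that every balanced wiring has an oblivious routing scheme with $O(\min\{2^L,\sqrt{2^L\log k}\})$ hops, whose expected link loads are at most a constant times those of the recursion. For $L=O(k^{1/13})$, this is tight: some balanced wiring has a diameter of that order. In contrast, bandwidth admits no such saving. For $L=O(\log k)$, there is a balanced wiring on which some permutation forces $\Omega(2^L)$ messages through a single node. The results are asymptotic and concern path selection, not queueing.

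## I. Introduction & Related Work

Large machines are assembled from smaller ones, and many interconnection networks are defined accordingly. The CLEX topology of Lenzen and Wattenhofer [1] starts with a clique of $k$ nodes and repeatedly connects $k$ copies of the current network, reaching $n=k^L$ nodes after $L$ levels. A message is routed recursively to a suitable link, crosses it, and is routed recursively once more. Hence both the number of hops and the load on the cliques double with every level.

In return, this strategy asks very little of the network. The caption of Figure 2 in [1] points out that the copies may be connected differently, provided that bandwidth remains balanced on each level. This freedom is attractive to whoever has to lay the cables. But what does it cost? Can a balanced wiring really be as bad as the recursion suggests?

Earlier work does not decide this. Aksoy et al. [2, Proposition 4] show that the particular graph defined in [1] has diameter at most $L$. The same bound holds for every twisted hypercube [3], where, however, each node has a link to the only other copy. Alternative wirings have been studied for two-level dragonflies [4] and for DCell [5], whose size is doubly exponential in $L$. For DCell and its relatives, Erickson et al. [6] experimentally shorten the recursive routes by up to 16%. For arbitrary balanced wirings of CLEX, we know of no earlier bound below $2^L-1$.

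It turns out that the answer differs for hops and bandwidth. Set
$$\Lambda:=\min\left\{2^L,\sqrt{2^L\ln k}\right\}.$$
We show that every balanced wiring permits routing in $O(\Lambda)$ hops, at no asymptotic cost in bandwidth (Theorem II.4). If $L=\omega(\log\log n)$, this is $2^{(1/2+o(1))L}$, a quadratic improvement. Conversely, the largest diameter of a balanced wiring is $\Theta(\Lambda)$ for $L=O(k^{1/13})$ (Theorem III.6), in particular whenever $k\geq\log^{13}n$. In this range, the worst case doubles with each of the first $\log_2\ln k$ levels and grows by $\sqrt2$ per level afterwards, up to an overall constant.

The bandwidth loss of the recursion, on the other hand, is unavoidable for $L=O(\log k)$, i.e., $L=O(\sqrt{\log n})$ (Theorem III.1). Both ranges include all parameters considered in [1].

The idea behind the routing scheme is that the recursion sends much of its traffic back and forth over the same links. We cancel opposite flows and show that the remainder behaves like a sum of $2^L$ independent terms. The scheme uses Valiant's random intermediate nodes [7] and Räcke's idea of routing through random nodes of nested clusters [8]. The connection between transport cost and concentration is due to Marton [9] and Bobkov and Götze [10]. Our lower bounds use the links of swapped networks [11] and, for bandwidth, an alternation of ORs and ANDs as in the tribes function [12].

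## II. Topology and Routing Algorithm

In this section, we state the routing problem and define balanced wirings. We then give the routing scheme and analyze it.

### A. Model and Problem Formulation

A network is a multigraph on $n$ nodes, with loops permitted. As in the model of [1], links can be used in both directions. Each link, including a loop, thus gives two opposite *arcs* $e$ and $\bar e$. Asymptotic notation hides constants that are independent of $k$ and $L$.

**Problem II.1 (Path Selection).** *Each node is the source of at most $\mathbf S$ messages and the destination of at most $\mathbf R$ messages. Choose a path for each message, keeping small the number of hops, the physical length of the paths, and the load (number of traversals) of each link.*

A scheme is *oblivious* if each path is drawn from a distribution that depends only on its endpoints. Paths may revisit nodes.

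### B. Interconnection Network

Let $k\geq2$ and $L\geq1$. A $0$-*block* is a single node. An $l$-*block* is the disjoint union of $k$ many $(l-1)$-blocks, its *children*. The node set of the network is an $L$-block.

**Definition II.2 (Balanced Wirings).** *A balanced wiring specifies, for each level $l\in\{1,\dots,L\}$, an integer $d_l\geq1$ and a multiset of ordered pairs of nodes, the level-$l$ links, such that:*

1. *Both ends of a level-$l$ link lie in the same $l$-block.*
2. *Each node is the first end of $d_l$ and the second end of $d_l$ level-$l$ links.*
3. *In each $l$-block, all $k^2$ ordered pairs of children are joined by the same number of level-$l$ links.*

*The wiring is sparse if $d_1=k$, $d_l=1$ for $l\geq2$, and blocks of the same level are isomorphic.*

Observe that the $1$-blocks are cliques. The CLEX graph $\mathrm C(s,1/s)$ of [1], with its loops, is a balanced wiring with $k=n^s$, $L=1/s$, and $d_l=k$. Sparse wirings correspond to the variant with one outgoing long-range link per node and level that [1] recommends for practice. Our upper bound holds for all balanced wirings, and our lower bounds hold already for sparse ones.

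### C. Point-to-Point Communication

A *level-$l$ step* follows one of the $2d_l$ level-$l$ arcs leaving the current node, chosen uniformly. Its transition matrix is symmetric, hence doubly stochastic. Let $W_0$ be the empty walk, and let $W_l$ be the following random walk, which is a version of the CLEX recursion with a random destination:

1. Execute $W_{l-1}$.
2. Take a level-$l$ step.
3. Execute $W_{l-1}$.

From any node $x$, the walk $W_l$ ends at a uniform node of the $l$-block $B$ containing $x$. Indeed, by induction Step 1 ends uniformly in the child $C$ containing $x$. By balance, Step 2 then enters each child of $B$ with probability $1/k$, and Step 3 ends uniformly in that child. Note that $W_l$ takes $2^{l-j}$ steps on level $j\leq l$.

The *spreading walk* of $C$ starts at a uniform node of $C$ and executes Steps 2 and 3. Let $g_C(e)$ be the expected number of times it traverses arc $e$. Cancelling opposite flows gives
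$$\nu_C(e):=\max\{g_C(e)-g_C(\bar e),\,0\}.$$
Like $g_C$, the flow $\nu_C$ moves the uniform distribution on $C$ to the uniform distribution on $B$. Decompose it into weighted cycles and weighted paths from $C$ to $B\setminus C$. Discard the cycles, and add an empty path of weight $1/|B|$ at each node of $C$.

The result is a probability distribution $\Pi_C$ on paths. The start is uniform on $C$, the end is uniform on $B$, and arc $e$ is traversed at most $\nu_C(e)\leq g_C(e)$ times in expectation. The spreading walk has $2^{l-1}$ steps, but for large $l$ few of them survive the cancellation.

**Lemma II.3.** *For every $(l-1)$-block $C$, $1\leq l\leq L$,*
$$\sum_e\nu_C(e)\leq(1+\sqrt2)\sqrt{2^l\ln k}.$$

**Proof.** Call a random variable $Z$ *$\sigma$-subgaussian* if $\mathbb E\exp(tZ)\leq\exp(t^2\sigma^2/2)$ for all real $t$. We use three standard facts:

- A symmetric variable with values in $[-1,1]$ is $1$-subgaussian.
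- The sum of a $\sigma$-subgaussian and a $\sigma'$-subgaussian variable is $(\sigma+\sigma')$-subgaussian, even if they are dependent (Hölder's inequality).
- A conditional expectation of a $\sigma$-subgaussian variable is $\sigma$-subgaussian (Jensen's inequality).

Fix any function $\xi$ on the arcs with $|\xi|\leq1$ and $\xi(\bar e)=-\xi(e)$. Let $F_l(x)$ be the expected sum of $\xi$ along $W_l$ started at $x$, and let $m(C)$ be the expected sum along the spreading walk of $C$. Writing $C(x)$ for the $(l-1)$-block of $x$, we have
$$F_l(x)=F_{l-1}(x)+m(C(x)).\tag{1}$$

Set $\sigma_0:=0$ and $\sigma_l:=\sqrt2\,\sigma_{l-1}+1$, i.e., $\sigma_l=(1+\sqrt2)(2^{l/2}-1)$. We prove by induction that $F_l(X)$ is $\sigma_l$-subgaussian when $X$ is uniform on any $l$-block $B$. This is trivial for $l=0$.

For $l\geq1$, take a level-$l$ step from $X$, along the arc $e$ to the node $Y$. The arc $e$ is uniform among the level-$l$ arcs in $B$, so $\xi(e)$ is symmetric. The node $Y$ is uniform on $B$, so $F_{l-1}(Y)$ is $\sigma_{l-1}$-subgaussian by the induction hypothesis for the children of $B$. By the three facts,
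$$m(C(X))=\mathbb E\big[\xi(e)+F_{l-1}(Y)\,\big|\,C(X)\big]\quad\text{is }(\sigma_{l-1}+1)\text{-subgaussian}.\tag{2}$$
Now condition on $C(X)$ in (1), apply the induction hypothesis to that child, and then apply (2). This yields
$$\mathbb E\exp(tF_l(X))\leq\exp\left(\frac{t^2}{2}\big(\sigma_{l-1}^2+(\sigma_{l-1}+1)^2\big)\right)\leq\exp\left(\frac{t^2\sigma_l^2}{2}\right),$$
which completes the induction.

Each child $C$ equals $C(X)$ with probability $1/k$. With $\sigma:=\sigma_{l-1}+1$, statement (2) therefore gives $\exp(t\,m(C))\leq k\exp(t^2\sigma^2/2)$. For $t=\sqrt{2\ln k}/\sigma$, we obtain
$$m(C)\leq\sigma\sqrt{2\ln k}\leq(1+\sqrt2)\sqrt{2^l\ln k}.$$
Finally, for the given block $C$, choose $\xi(e):=\operatorname{sgn}(g_C(e)-g_C(\bar e))$. Then $m(C)=\sum_e\xi(e)g_C(e)=\sum_e\nu_C(e)$. ∎

An *ascent* from a node $u$ consists of $L$ pieces. Piece $l$ is drawn from $\Pi_C$, where $C$ is the $(l-1)$-block of $u$, conditioned on starting at the current node. By induction, this node is uniform on $C$. Hence piece $l$ has unconditional distribution $\Pi_C$, and the ascent ends at a uniform node of the network.

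A message from $u$ to $v$ is routed as follows:

1. Draw an ascent from $u$, and let $z$ be its end.
2. Draw an ascent from $v$ conditioned on ending at $z$, and append its reversal.
3. If the number of hops or the physical length of the path exceeds four times its expectation under Steps 1 and 2, discard the path and start again. Otherwise, send the message along it.

**Theorem II.4.** *On every balanced wiring, this oblivious scheme solves Problem II.1 with the following guarantees.*

*(a) Every path has at most $66\Lambda$ hops.*

*(b) Every level-$j$ link has expected load at most $2(\mathbf S+\mathbf R)2^{L-j}/d_j$.*

*(c) If $k\geq27$ and level-$j$ links have length $O(k^{j/3})$, as in the cubic layout of [1], every path has physical length $O(n^{1/3})$.*

**Proof.** First omit Step 3. Since $z$ is uniform, the path drawn in Step 2 is distributed as an unconditioned ascent from $v$. By Lemma II.3, the expected number of hops of an ascent is at most
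$$\sum_{l=1}^L(1+\sqrt2)\sqrt{2^l\ln k}\leq\sqrt2\,(1+\sqrt2)^2\sqrt{2^L\ln k}<8.25\sqrt{2^L\ln k}.$$

Let $N_{l,j}$ be the number of level-$j$ steps in the spreading walk of an $(l-1)$-block. As $W_L$ is the concatenation of such walks for $l=1,\dots,L$, we have $\sum_lN_{l,j}=2^{L-j}$. Because $\nu_C\leq g_C$, an ascent uses at most $2^{L-j}$ level-$j$ links in expectation. Its expected number of hops is thus also below $2^L$. Under the assumptions of (c), its expected length is $\sum_j2^{L-j}O(k^{j/3})=O(n^{1/3})$.

Next, consider a level-$j$ link with arcs $e,\bar e$, and fix $l$. Start Steps 2 and 3 of $W_l$ once from every node. Since all steps are doubly stochastic, each node holds one walk in expectation at all times. Each level-$j$ step therefore contributes $1/(2d_j)$ expected traversals to each of $e$ and $\bar e$. Summing over all $(l-1)$-blocks $C$, this means
$$\sum_C|C|\big(g_C(e)+g_C(\bar e)\big)=N_{l,j}/d_j.$$
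At most $(\mathbf S+\mathbf R)|C|$ ascents start in $C$. Summing over $l$, the expected load of the link is at most $(\mathbf S+\mathbf R)2^{L-j}/d_j$.

Step 3 now enforces (a) and (c). By Markov's inequality, it accepts with probability at least $1/2$. Conditioning on acceptance thus at most doubles the expected load caused by each message, which proves (b). ∎

The recursion of [1] crosses level $j$ on the order of $2^{L-j}$ times per message, so (b) matches its bandwidth use on every level. The price of the shorter paths is that the distributions $\Pi_C$ must be computed from the wiring in advance. This takes polynomial time, as the walks have fewer than $n$ steps.

We remark that the proof of (a) applies equally if the number $k_l$ of children depends on the level. It then bounds the diameter by $O(\sum_l\sqrt{2^l\log k_l})=O(\sqrt{2^L\log n})$. A balanced hierarchy of diameter $\Omega(2^L)$ must therefore have doubly exponential size.

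## III. Performance Limits

In this section, we construct wirings on which no scheme, oblivious or not, can do substantially better. Both constructions start from a clique and add levels in the same way. Take $k$ copies of the current network, and partition copy $i$ into classes $K_{i,1},\dots,K_{i,k}$ of equal size. For $i\neq j$, match $K_{i,j}$ with $K_{j,i}$, adding each matched pair in both orders. Put a loop at each node of $K_{i,i}$. Any choice of classes gives a sparse balanced wiring.

### A. Dense Traffic (Bandwidth)

By Theorem II.4(b), a permutation can be routed with $O(2^L)$ expected messages at each node. To match this, we build a set that has few exits.

**Theorem III.1.** *For all $k\geq2$ and $L\geq1$, there are a sparse balanced wiring and a permutation of its nodes such that, for any choice of paths, some node handles at least $2^{L-O(1+L/\log k)}$ messages. For $L=O(\log k)$, this is $\Omega(2^L)$.*

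**Proof.** We may assume $k\geq2^{10}$, since otherwise the claim is trivial for a suitable constant. We maintain a set $A$ containing a fraction $p$ of the nodes. Let $b$ be the fraction of the nodes of $A$ that have a neighbor outside $A$. Initially, $A$ consists of two nodes of the clique, so $p=2/k$ and $b=1$. Each further level is added by one of two operations.

*Grow.* Let $a:=\lfloor kp\rfloor$. The new set consists of the first $a$ copies in full, and of $A$ in every other copy. In copy $i>a$, fill $K_{i,1},\dots,K_{i,a}$ with nodes of $A$, and put the rest of $A$ into $K_{i,i}$. No new link leaves the new set. Hence $p'=p+(1-p)a/k$ and $b'p'\leq bp$.

*Shrink.* Let $a:=\lceil kp\rceil$. The new set consists of $A$ in each of the first $a$ copies. In copy $i\leq a$, fill the classes $K_{i,j}$ with $j\leq a$, $j\neq i$, with nodes of $A$, and put the rest of $A$ into $K_{i,i}$. Again, no new link leaves the new set. Hence $p'=pa/k$ and $b'=b$.

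We grow if $p<2/\sqrt k$ and shrink otherwise. Growing at most doubles $p$, and shrinking a set with $2/\sqrt k\leq p<4/\sqrt k$ gives $4/k\leq p'\leq17/k$. Thus $2/k\leq p<4/\sqrt k$ throughout. Moreover, each shrinking operation is immediately preceded by $\Omega(\log k)$ growing operations.

A growing operation satisfies
$$p'\geq2p\left(1-\frac p2-\frac1{2kp}\right)\geq1.4\,p.$$
Over a run of $r$ consecutive growing operations, the terms $p/2$ and $1/(2kp)$ are therefore bounded by geometric series and sum to $O(1)$. The run multiplies $p$ by $\Omega(2^r)$, and hence $b$ by $O(2^{-r})$. There are $O(1+L/\log k)$ runs and shrinking operations, so in the end $b\leq2^{-L+O(1+L/\log k)}$.

As $|A|\leq n/2$, some permutation maps $A$ into its complement. Each of the $|A|$ messages from $A$ must visit one of the $b|A|$ exits. ∎

### B. Light Traffic (Delay)

To bound the diameter from below, we place the nodes on the real line so that links are short and the positions are widely spread. We will shift copy $i$ by a number $a_i$ and choose its class $j$ near position $a_j$. Both $K_{i,j}$ and $K_{j,i}$ then lie near $a_i+a_j$, so the new links are short. Adding a level thus roughly convolves the distribution of positions with itself, and a Gaussian widens by a factor of $\sqrt2$. It remains to control the errors caused by having only $k$ shifts.

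Call two distributions on $\mathbb R$ *$\varepsilon$-close* if they can be coupled to differ by at most $\varepsilon$. Equivalently, their quantile functions differ by at most $\varepsilon$. We write $*$ for convolution and $U_\delta$ for the uniform distribution on $[0,\delta]$.

**Definition III.2 (Layouts).** *A network has a $\mu$-layout of width $w$ if there are $\varepsilon\geq0$ and a real function $f$ on its nodes such that the distribution of $f$ at a uniform node is $\varepsilon$-close to $\mu$, and $f$ changes by at most $w-2\varepsilon$ along each link.*

If $\mu$ is supported in an interval of length $r$, the clique has a $\mu$-layout of width $r$: let $f$ be the midpoint and $\varepsilon=r/2$.

**Lemma III.3.** *Suppose that a sparse balanced wiring $G$ with $l\geq1$ levels has a $\mu$-layout of width $w$.*

*(a) If the support of $\mu$ contains two points at distance $r$, then $G$ has diameter at least $r/w$.*

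*(b) If a $\lambda$-Lipschitz map takes $\mu$ to $\mu'$, then $G$ has a $\mu'$-layout of width $\lambda w$.*

*(c) If $\mu=\alpha*U_\delta$, where $\alpha$ is discrete with masses that are multiples of $1/k$, then some sparse balanced wiring with $l+1$ levels has an $(\alpha*\mu)$-layout of width $w+2\delta k^{1-l}$.*

**Proof.** For (a), the diameter $D\geq1$ satisfies $r-2\varepsilon\leq D(w-2\varepsilon)$, so $r\leq Dw$. For (b), compose $f$ with the map and replace $\varepsilon$ by $\lambda\varepsilon$.

For (c), write $\alpha$ as the uniform distribution on a list $a_1,\dots,a_k$, with repetitions allowed. Set $M:=k^{l-1}$, $\varepsilon':=\delta/(2M)$, and $b_y:=\delta(y-1/2)/M$ for $y=1,\dots,M$. The uniform distribution on the $kM$ numbers $a_j+b_y$ is $\varepsilon'$-close to $\mu$. Sorting these numbers and the values of $f$, we can thus label the nodes bijectively by pairs $(j,y)$ such that
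$$|f(j,y)-a_j-b_y|\leq\varepsilon+\varepsilon'.$$
Consequently, $a_j+b_y$ changes by at most $w+2\varepsilon'$ along each link of $G$.

Denote node $(j,y)$ of copy $i$ by $(i,j,y)$, and link it to $(j,i,y)$. The function $f'(i,j,y):=a_i+a_j+b_y$ is constant along the new links, and its distribution is $\varepsilon'$-close to $\alpha*\mu$. This is a layout of width $w+4\varepsilon'$. ∎

Before optimizing, note that this already gives exponential diameter whenever $4$ divides $k$. Let $\beta_N$ be the binomial distribution with parameters $N$ and $1/2$. Two applications of (c) lead from $U_2=\beta_1*U_1$ via $\beta_2*U_1$ to $\beta_4*U_1$. The latter has density at most $3/8$, so twice its distribution function is a $3/4$-Lipschitz map back to $U_2$. The widths satisfy $w_1=2$ and $w_{l+2}\leq\frac34(w_l+4k^{1-l})$. With one more application of (c) for even $L$, we obtain diameter $\Omega((4/3)^{L/2})$.

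For the optimal rate, we replace $U_2$ by an approximate Gaussian. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The next lemma removes approximation errors at a small cost in width.

**Lemma III.4.** *Let $p$ and $q$ be probability densities that are step functions. Suppose that $p$ vanishes outside $[-T,T]$, that $p,q\leq e^\eta\phi$ everywhere, and that $p,q\geq e^{-\eta}\phi$ on $[-T,T]$. Then an $e^{4\eta}$-Lipschitz map takes $q$ to $p$.*

**Proof.** Let $P$ and $Q$ be the distribution functions. The map $\psi:=P^{-1}\circ Q$ into $[-T,T]$ takes $q$ to $p$ and is continuous and piecewise linear. With $y:=\psi(x)$, its slope is $q(x)/p(y)\leq e^{2\eta}\phi(x)/\phi(y)$. It suffices to show $\phi(x)\leq e^{2\eta}\phi(y)$.

This is clear if $|x|\geq|y|$. Otherwise, by reflection we may assume $y<0$, so $-T\leq y<x<T$. Then
$$e^{\eta}\big(\Phi(y)-\Phi(-T)\big)\geq P(y)=Q(x)\geq e^{-\eta}\big(\Phi(x)-\Phi(-T)\big),$$
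which implies $\Phi(x)\leq e^{2\eta}\Phi(y)$. Since $\Phi$ is log-concave, $\phi/\Phi$ is decreasing. Hence $\phi(x)/\phi(y)\leq\Phi(x)/\Phi(y)\leq e^{2\eta}$. ∎

Let $k$ exceed a sufficiently large constant, and set $T^*:=\sqrt{\ln k}$. For $1\leq T\leq T^*$, divide $[-T,T]$ into cells of equal length $\delta\in[k^{-1/4}/2,\,k^{-1/4}]$. Under the normal distribution conditioned on $[-T,T]$, each cell has mass at least $\delta\phi(T^*)=\Omega(k^{-3/4})$. Round the cumulative masses down to multiples of $1/k$. This changes the mass of each cell by a factor of $1\pm O(k^{-1/4})$.

Let $\alpha_T$ put the rounded masses on the left endpoints of the cells, and set $\mu_T:=\alpha_T*U_\delta$. On an interval of length $\delta$ meeting $[-T,T]$, the function $\ln\phi$ varies by at most $\delta(T+1)=O(k^{-1/5})$. As also $2\Phi(-T)\leq e^{-T^2/2}$, the density $p_T$ of $\mu_T$ satisfies
$$p_T=\phi\cdot\exp\big(\pm O(k^{-1/5}+e^{-T^2/2})\big)\quad\text{on }[-T,T].\tag{3}$$

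**Lemma III.5.** *Let $s\geq1$, $1\leq T\leq T'\leq T^*$, and $T'\leq\sqrt2(T-1)-s$. Set $\rho:=k^{-1/5}+e^{-s^2/2}$. Then a map with Lipschitz constant $e^{O(\rho)}/\sqrt2$ takes $\alpha_T*\mu_T$ to $\mu_{T'}$.*

**Proof.** The assumptions imply $s\leq T$, so the error factor in (3) is $e^{\pm O(\rho)}$ for both $T$ and $T'$. The density of $\alpha_T*\mu_T$ at $z$ is $\sum_a\alpha_T(a)p_T(z-a)$, where $a$ ranges over the left endpoints of the cells. A summand vanishes if $|z-a|>T$. Otherwise, by (3) and the bound on the variation of $\ln\phi$, it equals
$$e^{\pm O(\rho)}\int_a^{a+\delta}\phi(t)\phi(z-t)\,dt.$$
The contributing cells cover all $t$ with $|t|\leq T-1$ and $|z-t|\leq T-1$.

Let $q$ be the density of $\alpha_T*\mu_T$ after scaling by $1/\sqrt2$. Substitute $z=\sqrt2x$ and $t=(x+y)/\sqrt2$, so that $\phi(t)\phi(z-t)=\phi(x)\phi(y)$. We obtain
$$q(x)=e^{\pm O(\rho)}\phi(x)\int_{Y(x)}\phi(y)\,dy,$$
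where the set $Y(x)$ contains all $y$ with $|x|+|y|\leq\sqrt2(T-1)$. The integral is always at most $1$. For $|x|\leq T'$, we have $[-s,s]\subseteq Y(x)$, so it is at least $1-e^{-s^2/2}$. Thus Lemma III.4 applies to $q$ and $p_{T'}$ on $[-T',T']$, with $\eta=O(\rho)$. ∎

**Theorem III.6.** *For all $k\geq2$ and $L\geq1$, some sparse balanced wiring has diameter at least $\Lambda\cdot\exp(-O(1+Lk^{-1/13}))$. For $L=O(k^{1/13})$, the largest diameter of a balanced wiring is therefore*
$$\Theta\left(\min\left\{2^L,\sqrt{2^L\log k}\right\}\right).$$

**Proof.** For bounded $k$, the first claim is trivial for a suitable constant. So let $k$ be large, with $T^*\geq100$. Set
$$t_l:=2^{l/2}+3l+11\qquad\text{and}\qquad T_l:=\min\{t_l,T^*\}.$$
We apply Lemma III.5 with $T=T_l$ and $T'=T_{l+1}$. If $T_l=t_l$, we may take $s=l$, because $\sqrt2(t_l-1)-t_{l+1}\geq l$. Otherwise $T_l=T_{l+1}=T^*$, and we may take $s=0.4\,T^*$, for which $e^{-s^2/2}=k^{-0.08}\leq k^{-1/13}$. In both cases, the Lipschitz constant is $e^{\eta_l}/\sqrt2$ with
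$$0\leq\eta_l=O\big(k^{-1/13}+e^{-l^2/2}\big).$$

The clique has a $\mu_{T_1}$-layout of width $w_1=2T_1=O(1)$. Alternating parts (c) and (b) of Lemma III.3, we obtain wirings with $l$ levels and $\mu_{T_l}$-layouts of width $w_l$, where
$$w_{l+1}=\frac{e^{\eta_l}}{\sqrt2}\left(w_l+2k^{1-l}\right).$$
Unrolling the recurrence gives
$$2^{(L-1)/2}w_L\leq\exp\Big(\sum_{l<L}\eta_l\Big)\Big(w_1+2\sum_{i\geq0}(\sqrt2/k)^i\Big)\leq\exp\big(O(1+Lk^{-1/13})\big).$$
By Lemma III.3(a), the diameter is at least $2T_L/w_L$. Since $2^{L/2}T_L\geq\Lambda$, the first claim follows. Theorem II.4(a) supplies the matching upper bound. ∎

For few levels, even the exact bound $2^L-1$ is attained. Suppose that $L\geq2$ and $2^{2^{L-2}}$ divides $k$. Let $f$ be $0$ on half of the clique and $1$ on the rest. Apply the wiring of Lemma III.3(c) repeatedly, with $\alpha$ the current distribution of $f$ and all $b_y=0$. The final function has distribution $\beta_{2^{L-1}}$. It changes only along clique links, and by at most $1$. A shortest path never uses two clique links in succession, so getting from $f=0$ to $f=2^{L-1}$ takes at least $2^L-1$ hops. This covers the parameters $(k,L)=(32,4)$ and $(64,3)$ simulated in [1].

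## IV. Conclusion

We studied what balance alone guarantees in a CLEX network with bidirectional links. For $L=O(\log k)$, the recursion of [1] makes worst-case optimal use of bandwidth, up to a constant factor. Its paths, however, are unnecessarily long once $L$ substantially exceeds $\log_2\ln k$. Cancelling opposite flows shortens them to $O(\sqrt{2^L\log k})$ hops, and the resulting bound $O(\Lambda)$ is optimal in the worst case for $L=O(k^{1/13})$. The gain is asymptotic and does not affect machines with three or four levels. For deep hierarchies, the choice of wiring matters a great deal, since balanced wirings range from diameter at most $L$ to diameter exponential in $L$. We leave open the exact growth rates of the worst diameter and the worst load for fixed $k$.
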